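# Local Minima of Monotone Functions in AC⁰: Nearly Linear Query Complexity in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

This paper asks how many rounds of membership queries are needed to find a local minimum of a monotone boolean function of $n$ variables, starting from a given positive point. Angluin's procedure asks $n$ queries one after another, and for unrestricted monotone functions every algorithm with polynomially many queries needs $n^{\Omega(1)}$ rounds. We show that if the monotone function is computed by some circuit of depth $d$ and size $s$ (negations allowed), then a randomized algorithm finds a local minimum with $O(n\log^6 n)$ queries in $(\log ns)^{O(d)}$ rounds, in expectation. The algorithm is told $d$ and $s$ but never sees the circuit, and its query bound depends on neither parameter. For monotone CNF formulae with $m$ clauses the number of rounds is $O(\log(nm)\log^{14}n)$. For $m\le 2^{n^{1/3}}$ we prove that $\Omega(\log m/\log n)$ rounds are necessary with polynomially many queries. The main tool is a switching lemma in which the restriction is produced by the random greedy algorithm of an arbitrary independence system.

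## 1. INTRODUCTION

Many exact learning algorithms turn a positive counterexample $w$ into a term of their hypothesis by descending the boolean lattice from $w$ to a *local minimum*: a point where the target function $f$ is 1, and where changing any single 1 to 0 makes $f$ vanish [2, 9]. Beimel, Geller, and Kushilevitz [6] studied this task, called FIND_TERM, in its own right. They proved that it costs $\Theta(n^2)$ membership queries in general, even for small decision trees. For monotone functions it is solved by Angluin's procedure [2]:

```
Go over the coordinates in which w is 1, in any order.
Set each one to 0, and undo the change if f becomes 0.
```

The $n$ queries of this procedure are necessary even when $f$ is a single monotone term, since there are $2^n$ possible answers. However, each query waits for the answer to the previous one. If queries can be asked in parallel, we also want to minimize the number of *rounds*. Karp, Upfal, and Wigderson [16] showed that $O(\sqrt n)$ rounds suffice for every monotone function, and that $\Omega((n/\log n)^{1/3})$ rounds are needed with polynomially many queries. Their hard functions count exactly, which small DNF formulae, CNF formulae, and constant-depth circuits cannot do. Is the search sequential for these classes as well?

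Our main result is that it is not. If a monotone function has a circuit of depth $d$ and size $s$, then a randomized algorithm finds a local minimum with $O(n\log^6n)$ expected queries in $(\log ns)^{O(d)}$ expected rounds (Theorem 5.1). For monotone functions in $\mathrm{AC}^0$, the number of rounds is therefore polylogarithmic while the number of queries is within a polylogarithmic factor of optimal. The algorithm uses only the oracle and the numbers $d$ and $s$. It cannot afford to learn the function, which takes exponentially many membership queries already in depth two [2].

For CNF formulae we determine the number of rounds up to factors polylogarithmic in $n$. With the same number of queries, $O(r\log^{13}n)$ rounds suffice for monotone CNF of width $r$, and $O(\log(nm)\log^{14}n)$ rounds suffice for monotone CNF with $m$ clauses (Theorem 4.1). With any polynomial number of queries, $\Omega(r/\log n)$ and $\Omega(\log m/\log n)$ rounds are necessary, for $r\le n^{1/3}$ and $m\le2^{n^{1/3}}$ respectively (Theorem 4.2). We also show that the exponent in the main result must grow linearly with $d$, and that monotonicity cannot be dropped.

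The algorithm simulates Angluin's procedure on a random order of the coordinates. It cuts the order into windows, and in each window it learns which sets of coordinates conflict. We must show that these conflicts are few, small, and easy to isolate. Håstad's switching lemma [13] does not apply, because the coordinates fixed before a window were selected by the function itself and are far from independent. We prove a switching lemma for such restrictions (Theorem 3.1). It makes no assumption on the monotone function that does the selecting.

**Related Work.** The oracle model is that of [16], where the task is phrased as finding a maximal independent set. For matroids, Khanna, Putterman, and Song [18] improved on the $O(\sqrt n)$ bound; the lower bound of [16] applies there too. For polynomial-size CNF, sampling coordinates as in [7] and then searching exhaustively gives about $n^{\varepsilon}$ rounds with $n^{O(1/\varepsilon)}$ queries. We know of no published polylogarithmic bound with polynomially many queries for that class, or for larger depths.

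When the clauses are listed in the input, the task is the hypergraph maximal independent set problem [15]. It was studied in [5, 17, 7], and Harris [11] obtained parallel time $(\log n)^{O(2^r)}$ for width $r$ and $\exp(O(\log(nm)/\log\log(nm)))$ in general. Those algorithms read the clauses. Ours does not need to, and it is also efficient in parallel time (Appendix A).

Several of our ingredients have precedents. The random greedy algorithm on graphs was parallelized by Blelloch, Fineman, and Shun [8], who process the order in pieces, and was analyzed further by Fischer and Noever [10]. The counting in Lemma 3.2 adapts Razborov's proof of the switching lemma [21] and related arguments in [1, 20]. The fractional covers in Section 3 are Talagrand's [23]. Isolating one edge of a hidden hypergraph by sampling appears in [3] and, in a form close to ours, in the work of Balkanski, Hanguir, and Wang [4]. Our CNF lower bound combines the hidden partition of [16] with random formulae in the style of [22].

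**Organization.** Section 2 sets up the greedy process and its windows. Section 3 proves the switching lemma. Section 4 gives the algorithm and both bounds for CNF formulae, and Section 5 treats circuits of larger depth. Appendix A deals with the computation between rounds.

## 2. PRELIMINARIES

Logarithms are to base 2, and $n$ is larger than a suitable absolute constant. An algorithm receives $w\in\{0,1\}^n$ with $f(w)=1$ and must output a local minimum $u\le w$. In each round it asks a set of membership queries, which may depend on the answers of earlier rounds. Our algorithms never err, and we bound their expected costs. A *circuit* consists of AND and OR gates of unbounded fan-in over variables and negated variables. Its size is the number of gates.

An *independence system* $\mathcal I$ on a set $V$ is a nonempty family of subsets of $V$ that is closed under taking subsets. We always have $|V|\le n$. Members of $\mathcal I$ are *independent*, and other sets are *dependent*. An *obstruction* is a minimal dependent set. The system has *width* at most $r$ if every obstruction has at most $r$ elements. For an independent set $I$, the system $\mathcal I/I$ consists of the sets $X\subseteq V\setminus I$ such that $I\cup X$ is independent. Each of its obstructions has the form $B\setminus I$ for an obstruction $B$ of $\mathcal I$.

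Given a monotone $f$ and a point $w$, let $V=\{i:w[i]=1\}$. Call $X\subseteq V$ independent if $f$ remains 1 when the coordinates in $X$ are set to 0. A membership query tests independence, and the local minima below $w$ correspond to the maximal independent sets. Angluin's procedure is the *greedy algorithm*: it scans $V$ and accepts each element that keeps the accepted set independent. If $f$ is a monotone CNF with $m$ clauses of width at most $r$, then the system has at most $m$ obstructions and width at most $r$.

We evaluate formulae on sets. A *term* is a pair $(P,N)$ of disjoint sets, of width $|P|+|N|$. It is satisfied by $X$ if $P\subseteq X$ and $N\cap X=\emptyset$. The terms of a DNF are listed in a fixed order. For a DNF $g$ and a set $Y$, let $g^Y$ have the terms $(P\setminus Y,N)$, where $(P,N)$ ranges over the terms of $g$ with $N\cap Y=\emptyset$. Thus $g^Y(X)=g(X\cup Y)$.

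Give each element of $V$ an independent Poisson clock of rate 1. An element *arrives* when its clock first rings. Run the greedy algorithm in order of arrival, and let $I_t$ be the set accepted by time $t$. We call $(I_t)_{t\ge0}$ the *greedy process*. A rejected element never becomes acceptable again. Hence the process is the Markov chain that moves from $I$ to each independent set $I\cup\{v\}$, $v\notin I$, at rate 1. Given the history up to time $t$, it continues as the greedy process of $\mathcal I/I_t$.

DEFINITION 2.1. Let $0<\gamma\le1/2$. Put $t_1=n^{-3}$ and $t_{i+1}=t_i+\gamma\min(t_i,1)$, stopping at the first value that is at least $3\ln n$. These points cut the time axis into $O(\gamma^{-1}\log n)$ intervals. The *$\gamma$-subdivision* of $V$ is its partition into *windows* according to the interval of arrival. The first and last windows are *outer*, and the others are *inner*. If $I$ is the set accepted before a window $W$, then the *system of $W$* is $\mathcal I/I$ restricted to subsets of $W$.

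Both outer windows are empty except with probability $2n^{-2}$. Consider an inner window that starts at time $t$. Given the history up to $t$, it contains each element that has not yet arrived independently with probability
$$\delta=1-e^{-\gamma\min(t,1)}\le\gamma\min(t,1).$$
Whenever we discuss an inner window, $t$ and $\delta$ have this meaning. The sum of $\delta$ over all inner windows is $O(\log n)$.

Given the windows, the orders inside them are uniform and independent. We may therefore forget the arrival times and order each window with fresh randomness, for instance by subdividing it again. A *nested subdivision* with parameters $\gamma_1,\gamma_2,\dots$ subdivides every window of level $i-1$ with parameter $\gamma_i$, starting from $V$ at level 0. The windows of the last level are ordered uniformly. Drawing a nested subdivision takes no queries.

The system of a window does not depend on the randomness used inside that window. So a statement about one subdivision of a fixed system applies, conditionally, to each window of a nested subdivision. When we count windows we include the empty ones. If the last level has $K$ windows, then all levels together have at most $2K$.

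## 3. A SWITCHING LEMMA FOR THE GREEDY PROCESS

In this section $\mathcal I$ is an arbitrary independence system, and $g$ is a DNF of width at most $r$, where $r\ge1$. The formula may have any number of terms and need not be related to $\mathcal I$.

THEOREM 3.1. *Let $k\ge2$ be an integer and $\gamma\le1/(10^4r^2k\log^2n)$. Fix an inner window $W$ of the $\gamma$-subdivision, and let $I$ be the set accepted before it. With probability at least $1-2^{1-k}$ there are a DNF and a CNF of width at most $k$, in the variables $W$, that both equal $g(I\cup X)$ for every $X\subseteq W$ such that $I\cup X$ is independent.*

The idea is as follows. At a fixed time, the expected weight of the ways to complete a term of $g$ is small. This holds conditionally on the past, so the weight is very unlikely to stay large at many successive times. On the other hand, looking backwards from $I_t$, the accepted elements tend to have arrived early. So if the weight is large now, it has probably been large for a while. Together, these facts turn a bound on the expectation into an exponential tail bound.

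### 3.1. Two Inequalities for the Greedy Process

LEMMA 3.1. *Let $t>0$ and let $I$ be independent.*

1. *If $S\cap I=\emptyset$ and $I\cup S$ is independent, then $\Pr[I_t=I\cup S]\ge t^{|S|}\Pr[I_t=I]$.*
2. *If $A\subseteq I$ and $0<t'\le t$, then $\Pr[A\subseteq I_{t'}\mid I_t=I]\ge(t'/t)^{|A|}$.*

*Proof.* For an independent set $J$, let $a(J)$ be the number of elements $v\notin J$ such that $J\cup\{v\}$ is independent. This is the rate at which the process leaves $J$, and it cannot increase when $J$ grows. For $\tau\in[0,t]^I$, the density of the event that $I_t=I$ and each $u\in I$ is accepted at time $\tau_u$ is
$$\omega_I(\tau)=\exp\Big(-\int_0^t a(\{u\in I:\tau_u\le x\})\,dx\Big).$$

For every $\sigma\in[0,t]^S$ we have $\omega_{I\cup S}(\tau,\sigma)\ge\omega_I(\tau)$. Integrating gives the first part.

The function $\omega_I$ is non-increasing in each coordinate. Consider the map that multiplies $\tau_u$ by $t'/t$ for each $u\in A$. It does not decrease $\omega_I$, has Jacobian $(t'/t)^{|A|}$, and maps $[0,t]^I$ onto the region where $A\subseteq I_{t'}$. This gives the second part. ■

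DEFINITION 3.1. Let $I$ be independent with $g(I)=0$. A *completion* of $g$ at $I$ is a set $P\setminus I$, where $(P,N)$ is a term of $g$ such that $N\cap I=\emptyset$ and $I\cup P$ is independent. Let $\mathrm{Comp}(g,I)$ be the family of completions. If $g(I)=1$, this family is defined to be empty.

Completions are nonempty. A completion is *minimal* if it contains no other completion.

LEMMA 3.2. *For all $p,t>0$, the expectation of $\sum_Sp^{|S|}$, summed over the minimal completions $S$ of $g$ at $I_t$, is at most $(1+p/t)^r-1$.*

*Proof.* Let $S$ be a minimal completion at $I$, and put $J=I\cup S$. Then $J$ is independent and $g(J)=1$. Let $(P_J,N_J)$ be the first term satisfied by $J$. The set $P_J\setminus I$ is a completion at $I$ and is contained in $S$, so it equals $S$. Thus $S$ is a nonempty subset of $P_J$, and the pair $(J,S)$ determines $I$. By the first part of Lemma 3.1, the expectation is at most
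$$\sum_{J:\,g(J)=1}\Pr[I_t=J]\sum_{\emptyset\ne S\subseteq P_J}(p/t)^{|S|}\le(1+p/t)^r-1.$$
■

### 3.2. From Expectation to High Probability

DEFINITION 3.2. A family $\mathcal S$ of nonempty sets is *$p$-light* if there are weights $\lambda_C\ge0$, indexed by nonempty sets $C$, such that
$$\sum_{C\subseteq S}\lambda_C\ge1\ \text{ for every }S\in\mathcal S,\qquad\text{and}\qquad\sum_C\lambda_Cp^{|C|}\le\frac12.$$

A *packing* of $\mathcal S$ is a choice of numbers $\nu_S\ge0$, for $S\in\mathcal S$, such that $\sum_{S\supseteq C}\nu_S\le p^{|C|}$ for every set $C$, including $C=\emptyset$. Let $\mathrm{mass}(\mathcal S)$ be the largest total $\sum_S\nu_S$ of a packing. The mass is at most 1. It is also at most the sum of $p^{|S|}$ over the minimal members of $\mathcal S$. If $\mathcal S$ is not $p$-light, then linear programming duality, followed by scaling down, gives a packing of total exactly $1/2$.

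LEMMA 3.3. *Let $h\ge2$ be an integer and $p\le\min(t,1)/(1000r^2h\log n)$. Then $\mathrm{Comp}(g,I_t)$ is $p$-light with probability at least $1-2^{-h}$.*

*Proof.* Put $\Delta=\min(t,1)/(4r)$ and $L=\lceil16h\ln n\rceil\le12h\log n$. For $0\le j\le L$, let $z_j=t-\Delta+j\Delta/L$ and $J_j=I_{z_j}$. In particular $J_L=I_t$.

Because of negated variables, $g$ may be 1 at some $J_j$ although it is 0 at $I_t$. We deal with this first. For $U\subseteq V$, let $g_U$ consist of the terms $(P,N)$ of $g$ with $N\cap U=\emptyset$. Call $U$ a *screen* if $U\subseteq I_t$, $|U|<h$, and $g_U(J_j)=0$ for all $1\le j\le L$.

*Claim.* The probability that $g(I_t)=0$ and there is no screen is at most $4^{-h}$.

*Proof.* Fix $c\in\{1,\dots,r\}^h$. We build a list $U$, initially empty, by visiting the times $z_1,\dots,z_L$ in order. At time $z_j$, as long as $|U|<h$ and $g_U(J_j)=1$, take the first term of $g_U$ satisfied by $J_j$ and append its negated variable number $c_{|U|+1}$. If there is no such variable, stop extending the list for good. An element appended at time $z_j$ is new and lies outside $J_j$. Let $\mathcal E_c$ be the event that the list reaches length $h$ and is contained in $I_t$.

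At time $z_j$, give a listed element the value 1 if its clock has rung since it was listed, and the value $1-e^{-(t-z_j)}$ otherwise. Consider the product of these values, multiplied by $\Delta^{h-|U|}$. Since the clocks are independent, passing from one time to the next preserves its conditional expectation. Appending an element does not increase it. It starts at $\Delta^h$, and on $\mathcal E_c$ it ends at 1. Hence $\Pr[\mathcal E_c]\le\Delta^h$.

Suppose that $g(I_t)=0$. Then every term satisfied by some $J_j$ has a negated variable in $I_t$, so some choice of $c$ always appends an element of $I_t$. If this list ends with fewer than $h$ elements, it is a screen, since enlarging $U$ only removes terms from $g_U$. Otherwise $\mathcal E_c$ holds. The probability in the claim is therefore at most $(r\Delta)^h\le4^{-h}$. ■

For a fixed set $U$, let $\xi^U_j=\mathrm{mass}(\mathrm{Comp}(g_U,J_j))$.

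*Claim.* The probability that $\sum_{j=1}^L\xi_j^U\ge L/4$ for some $U$ with $|U|<h$ is at most $4^{-h}$.

*Proof.* Condition on the history up to $z_{j-1}$. Apply Lemma 3.2 to the system $\mathcal I/J_{j-1}$, the formula $(g_U)^{J_{j-1}}$, and time $\Delta/L$. Since $rpL/\Delta\le1/20$, the conditional expectation of $\xi^U_j$ is at most $e^{1/20}-1\le1/16$. As $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(\sum_j\xi_j^U)\le e^{L/8}$. By Markov's inequality, the probability for one set $U$ is at most $e^{-L/8}\le n^{-2h}$. There are at most $n^h$ sets $U$. ■

Now condition on $I_t=I$, where $\mathrm{Comp}(g,I)$ is not $p$-light; in particular $g(I)=0$. Fix a packing $\nu$ of total $1/2$, and for each completion $S$ fix a term $(P_S,N_S)$ that gives rise to it. Call $S$ *old* if $P_S\cap I\subseteq J_0$. By the second part of Lemma 3.1, each $S$ is old with probability at least $(1-\frac1{4r})^r\ge3/4$. So, by Markov's inequality, with probability at least $1/2$ the old completions have total $\nu$-weight at least $1/4$.

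Suppose this happens and $U$ is a screen. For an old completion $S$, the set $N_S$ misses $I$, and hence misses $U$ and every $J_j$. Also $P_S\setminus J_j=S$, and $J_j\cup P_S\subseteq I\cup P_S$ is independent. Thus $S\in\mathrm{Comp}(g_U,J_j)$. It follows that $\xi^U_j\ge1/4$ for all $1\le j\le L$.

By the two claims, half the probability that $\mathrm{Comp}(g,I_t)$ is not $p$-light is at most $2\cdot4^{-h}$. The lemma follows, since $4\cdot4^{-h}\le2^{-h}$. ■

COROLLARY 3.1. *Let $y\ge2$ be an integer and $p\le\min(t,1)/(2000r^2y\log^2n)$. With probability at least $1-2^{-y}$, the family $\mathrm{Comp}(g^Y,I_t)$ is $p$-light for every $Y\subseteq V$ with $|Y|<y$.*

*Proof.* Apply Lemma 3.3 with $h=y(\lceil\log n\rceil+1)\le2y\log n$ to each of the at most $n^y$ formulae $g^Y$. ■

### 3.3. The Proof of the Switching Lemma

The next lemma says that a sparse random set contains few members of light families, even when the families are chosen adaptively.

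LEMMA 3.4. *Let $W$ contain each element of $V$ independently with probability at most $\delta$. Suppose that a $4\delta$-light family $\mathcal S_Y$ is given for each $Y\subseteq V$ with $|Y|<k$. Then with probability at least $1-2^{-k}$ the following holds. For every $X\subseteq W$ there is a set $Q\subseteq W$, with $|Q|<k$, such that $W\setminus Q$ contains no member of $\mathcal S_{Q\cap X}$.*

*Proof.* Let $\lambda^Y_C$ be the weights for $\mathcal S_Y$. A *run* is a sequence $(C_1,Y_1),\dots,(C_j,Y_j)$ such that:

- the sets $C_i$ are nonempty and pairwise disjoint, and $|C_1|+\dots+|C_{j-1}|<k$;
- $Y_{i-1}\subseteq Y_i\subseteq Y_{i-1}\cup C_i$, where $Y_0=\emptyset$.

Its weight is $\prod_i\lambda^{Y_{i-1}}_{C_i}$. It is *long* if $\sum_i|C_i|\ge k$. Let $Z$ be the total weight of the long runs whose sets $C_i$ all lie in $W$.

A long run lies in $W$ with probability at most $2^{-k}\prod_i(2\delta)^{|C_i|}$. Given $Y_{i-1}$ and $C_i$, there are $2^{|C_i|}$ choices for $Y_i$. Sum over the steps from last to first. Each contributes a factor of at most $\max_Y\sum_C\lambda^Y_C(4\delta)^{|C|}\le1/2$. Hence $\mathbb EZ\le2^{-k}\sum_{j\ge1}2^{-j}=2^{-k}$.

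Suppose that the conclusion fails for some $X$. Consider the runs inside $W$ in which $Y_i=X\cap(C_1\cup\dots\cup C_i)$. If such a run is not long and its union is $Q$, then some $S\in\mathcal S_{Q\cap X}$ lies in $W\setminus Q$. Replace the run by its extensions with all nonempty $C\subseteq S$. This does not decrease the total weight. Starting from the empty run, of weight 1, only long runs remain after $k$ rounds of replacements. So $Z\ge1$, and Markov's inequality finishes the proof. ■

*Proof of Theorem 3.1.* Here $I=I_t$. If $g(I\cup Y)=0$, let $\mathcal S_Y=\mathrm{Comp}(g^Y,I)$. By Corollary 3.1, with probability at least $1-2^{-k}$ these families are $4\delta$-light for all $|Y|<k$. If $g(I\cup Y)=1$, take the first term satisfied by $I\cup Y$, and let $\mathcal S_Y$ consist of the singletons of its negated variables. This family is $4\delta$-light because $4\delta r\le1/2$.

Condition on the history up to $t$ and apply Lemma 3.4. Take $X\subseteq W$ with $I\cup X$ independent. Let $Q$ be the set given by the lemma, and put $Y=Q\cap X$. We show that $g(I\cup X')=g(I\cup Y)$ whenever $X'\subseteq W$, $X'\cap Q=Y$, and $I\cup X'$ is independent.

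If $g(I\cup Y)=1$, then the first satisfied term has no negated variable in $W\setminus Q$, so $I\cup X'$ satisfies it too. If $g(I\cup Y)=0$ and $I\cup X'$ satisfied a term $(P,N)$, then $P\setminus(I\cup Y)$ would be a completion of $g^Y$ at $I$ inside $W\setminus Q$. There is no such completion.

Thus each $X$ has a certificate on fewer than $k$ variables that is valid for all independent sets of the window. The certificates for the value 1 form the DNF. The negations of the certificates for the value 0 form the CNF. ■

## 4. FINDING LOCAL MINIMA OF MONOTONE CNF FUNCTIONS

THEOREM 4.1. *Given $r\ge1$, a local minimum of a monotone CNF of width at most $r$ can be found with $O(n\log^6n)$ expected queries in $O(r\log^{13}n)$ expected rounds. Given $m\ge1$, a local minimum of a monotone CNF with at most $m$ clauses can be found with $O(n\log^6n)$ expected queries in $O(\log(nm)\log^{14}n)$ expected rounds.*

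In Section 4.1 we show that two subdivisions make the obstructions few and easy to isolate. In Section 4.2 we use this to learn them. Section 4.3 proves the lower bound. Throughout, put
$$k=\lceil3\log n\rceil,\qquad\gamma^*=1/(10^4k^5\log^2n).$$

### 4.1. The Obstructions in a Window

Let $\varphi$ be the monotone DNF whose terms are the obstructions of $\mathcal I$. Then $\varphi^Y(X)=1$ exactly when $X\cup Y$ is dependent.

LEMMA 4.1. *If $S$ and $Y$ are independent in $\mathcal I/I$ but $S\cup Y$ is not, then $S$ contains a completion of $\varphi^Y$ at $I$. If $B$ is an obstruction of $\mathcal I/I$ with $|B|\ge2$, and $v\in B$, then $B\setminus\{v\}$ is a minimal completion of $\varphi^{\{v\}}$ at $I$.*

*Proof.* We have $\varphi^Y(I)=0$. The independent set $I\cup S$ satisfies a term of $\varphi^Y$, and this term gives the completion. In particular, $B\setminus\{v\}$ contains a completion of $\varphi^{\{v\}}$. Every such completion becomes dependent in $\mathcal I/I$ when $v$ is added, so none is a proper subset of $B\setminus\{v\}$. ■

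LEMMA 4.2. *Suppose that $\mathcal I$ has width at most $r$, and let $W$ be an inner window of the $\frac1{2r}$-subdivision. The system of $W$ has width at most $k$ with probability at least $1-2n^{-2}$.*

*Proof.* By Lemma 4.1, an obstruction of $\mathcal I/I_t$ with more than $k$ elements has the form $S\cup\{v\}$, where $S$ is a minimal completion of $\varphi^{\{v\}}$ and $|S|\ge k$. Given the history, it lies in $W$ with probability at most $2^{-k}(2\delta)^{|S|}$. By Lemma 3.2, the expected number of such obstructions in $W$ is at most $n2^{-k}((1+1/r)^r-1)\le2n^{-2}$. ■

DEFINITION 4.1. Consider the system of a window $W$. Its *load* is $\sum_Bk^{|B|}$, summed over its obstructions. A *shield* of an obstruction $B$ is a set $D\subseteq W\setminus B$, with $|D|<k$, that meets every other obstruction that meets $B$.

LEMMA 4.3. *Suppose that $\mathcal I$ has width at most $k$, and let $W$ be an inner window of the $\gamma^*$-subdivision. The expected load of $W$ is at most $2k\delta|V|$. With probability at least $1-2n^{-2}$, every obstruction in the system of $W$ has a shield.*

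*Proof.* Obstructions of size 1 contribute at most $k\delta|V|$ to the expected load. By Lemmas 4.1 and 3.2, the others contribute at most $k\delta|V|((1+k\delta/t)^k-1)$. This is at most $k\delta|V|$, because $\delta/t\le\gamma^*$. In particular, the expected number of obstructions is at most $n$.

By Corollary 3.1, the following holds with probability at least $1-2^{-k^2}$:
$$\mathrm{Comp}(\varphi^Y,I_t)\text{ is }4k\delta\text{-light for all }Y\text{ with }|Y|<k^2.\tag{1}$$
Fix a history up to $t$ that satisfies (1), and an obstruction $B$ of $\mathcal I/I_t$. Let $\mathcal S$ be the family of the sets $B'\setminus B$, where $B'\ne B$ is an obstruction of $\mathcal I/I_t$ that meets $B$.

Such a set is a proper subset of $B'$, so it is independent. For $v\in B\setminus B'$, its union with the independent set $B\setminus\{v\}$ contains $B'$. By Lemma 4.1, every member of $\mathcal S$ therefore contains a member of one of the at most $k$ families $\mathrm{Comp}(\varphi^{B\setminus\{v\}},I_t)$. Add up the weights that (1) provides for these families. Since $(4\delta)^{|C|}\le(4k\delta)^{|C|}/k$ for nonempty $C$, the sum shows that $\mathcal S$ is $4\delta$-light.

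Condition on $B\subseteq W$, and apply Lemma 3.4 to $W\setminus B$ with $\mathcal S_Y=\mathcal S$ for all $Y$. It gives a shield of $B$ except with probability $2^{-k}$. Summing over $B$ and averaging over the history, the total failure probability is at most $2^{-k^2}+n2^{-k}\le2n^{-2}$. ■

### 4.2. The Algorithm

The procedure in Fig. 1 finds the elements that the greedy algorithm accepts in a nonempty ordered window $W$. Independence refers to the system of $W$. Each test is one membership query, because the set accepted before $W$ is already known.

The subroutine EXTRACT$(R',j)$ starts with $F=\emptyset$ and repeats the following step $j$ times. It finds by binary search the shortest prefix of $R'$ whose union with $F$ is dependent, and adds the last element of that prefix to $F$. It gives up if this prefix is empty or does not exist. The subroutine asks $O(j\log n)$ queries. If $R'$ contains exactly one obstruction $B$, and $|B|=j$, then each step adds the last element of $B\setminus F$, so the result is $B$.

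```
ALGORITHM SOLVE_WINDOW(W)

FOR M = 2, 4, 8, ...:
    List ← ∅.
    FOR 1 ≤ j ≤ log M / log k:
        IN PARALLEL, ⌈24 M ln n⌉ times:
            R  ← keep each element of W with probability M^(−1/j).
            R' ← R minus the union of the members of List contained in R.
            F  ← EXTRACT(R', j).
            Test, with j+1 queries, whether F is an obstruction.
        Add the obstructions that were found to List.
    G ← the greedy set of W, computed as if List held all obstructions.
    IF G is independent, and every v in W \ G is dependent together
       with the elements of G that precede it, THEN RETURN G.
```

FIG. 1. Simulating the greedy algorithm on one window.

LEMMA 4.4. *Any set returned by* SOLVE_WINDOW *is the greedy set of $W$. Suppose that the load is $\Lambda\le n^2/4$ and that every obstruction has a shield. Then with probability at least $1-n^{-2}$ the procedure returns within $O(\log^4n)$ rounds and $O(\Lambda\log^4n+|W|\log n)$ queries.*

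*Proof.* The final test confirms every acceptance and every rejection, which proves the first statement. If $\Lambda=0$, the first iteration succeeds. Otherwise consider the iteration with $2\Lambda\le M<4\Lambda$. There are at most $M/2$ obstructions, and each obstruction $B$ satisfies $k^{|B|}\le M$.

Suppose that the list holds all obstructions of size less than $j$. Let $B$ be an obstruction of size $j$, with shield $D$. The sampling rate $q=M^{-1/j}$ is at most $1/k$. Consider the event that $R$ contains $B$, misses $D$, and contains no obstruction of size at least $j$ that is disjoint from $B$. Its probability is at least
$$q^j\Big(1-\frac1k\Big)^{k-1}\Big(1-\frac M2q^j\Big)\ge\frac1{6M}.$$
On this event, every other obstruction in $R$ is disjoint from $B$ and is on the list. So $B$ is the only obstruction in $R'$, and it is found.

All samples fail for $B$ with probability at most $n^{-4}$. Hence, with probability at least $1-n^{-2}$, this iteration finds every obstruction and returns.

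Up to that point there are $O(\log n)$ values of $M$. Each has $O(\log n)$ values of $j$, and each value of $j$ takes $O(\log^2n)$ rounds. One value of $M$ costs $O(M\log^4n+|W|)$ queries. Summing gives the stated bounds. ■

We state the resulting algorithm in a form that also serves in Section 5.

PROPOSITION 4.1. *Let a number $r\ge1$ and the parameters of a nested subdivision be given, and let $K$ be the number of its last-level windows. Suppose that either $K>n$, or with probability $1-O(1/n)$ the systems of all these windows have width at most $r$. Then a maximal independent set can be found with $O(n\log^6n)$ expected queries in $O(Kr\log^{13}n)$ expected rounds.*

*Proof.* Add two levels, with parameters $\frac1{2r}$ and $\gamma^*$. The last level now has $K'=O(Kr\log^9n)$ windows. If $K'>n$, Angluin's procedure already meets both bounds. Otherwise draw the nested subdivision, and apply SOLVE_WINDOW to its nonempty last-level windows in order. This computes the output of the greedy algorithm for the order that was drawn.

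There are at most $2n$ windows on all levels. By Lemmas 4.2 and 4.3, the following hold with probability $1-O(1/n)$: all outer windows are empty, all systems on the next-to-last level have width at most $k$, and all obstructions on the last level have shields.

Consider a next-to-last window $V'$ whose system has width at most $k$. By Lemma 4.3, the expected total load of its inner windows is $O(|V'|\log^2n)$. The sets $V'$ are disjoint. So by Markov's inequality, with probability at least $9/10$ the sum of these loads is $O(n\log^2n)$.

By Lemma 4.4, with probability at least $1/2$ the execution ends within $O(K'\log^4n)$ rounds and $O(n\log^6n)$ queries. If it is about to exceed either budget, we start again with fresh randomness. The expected number of attempts is at most 2. ■

*Proof of Theorem 4.1.* For width $r$, apply Proposition 4.1 with no preliminary levels, so that $K=1$.

For $m$ clauses, use one level with $\gamma=1/2$, so that $K=O(\log n)$, and put $r=\lceil\log(n^2m)\rceil$. The system $\mathcal I/I_t$ has at most $m$ obstructions. One with more than $r$ elements lies in the inner window that starts at $t$ with probability at most $2^{-r}$. Thus each inner window has width at most $r$ except with probability $n^{-2}$, and the proposition applies. ■

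### 4.3. Lower Bound for Monotone CNF

THEOREM 4.2. *Let $1\le r\le n^{1/3}$, $T\ge n$, and $\ell=\lfloor r/(32\ln T)\rfloor$. Suppose that a randomized algorithm asks at most $T$ queries and, starting from $1^n$, finds with probability at least $1/2$ a local minimum of every monotone CNF that has width at most $r$ and at most $8^r$ clauses. Then it uses at least $\ell-1$ rounds in the worst case.*

For polynomial $T$ this gives $\Omega(r/\log n)$ rounds. Taking $r=\lfloor\frac13\log m\rfloor$ gives $\Omega(\log m/\log n)$ rounds for $m\le2^{n^{1/3}}$ clauses. The same bounds hold for expected costs, as we can stop an algorithm at four times its expected numbers of rounds and queries.

*Proof.* We may assume that $\ell\ge2$. Put $b=\lfloor n/\ell\rfloor$, $\beta=1/(4\ell)$, and $\alpha_i=1/4+i\beta$, so that $1/4<\alpha_i\le1/2$ for $1\le i\le\ell$. Partition the first $\ell b$ variables at random into blocks $V_1,\dots,V_\ell$ of size $b$. For each $i$, draw $\lceil\alpha_i^{-r}\rceil$ clauses, each made of $r$ independent uniform elements of $V_i$. There are at most $\ell4^r\le8^r$ clauses in all. A set is dependent exactly when it contains a clause.

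Consider a deterministic algorithm with at most $\ell-2$ rounds. Add a round, numbered $\ell-1$, that queries its output set $X$ and all the sets $X\cup\{v\}$. There are now at most $3T$ queries. In the *ideal execution*, round $i$ is answered using only the clauses of $V_1,\dots,V_i$. We show that all ideal answers are likely to be correct.

Condition on the first $i-1$ blocks and their clauses. This fixes the queries of round $i$ in the ideal execution. Let $Q$ be one of them, and let $x$ be its density in $V_i\cup\dots\cup V_\ell$. Put $\eta=e^{-r/(8\ell)}=e^{-\beta r/2}\le T^{-4}$. By Hoeffding's inequality for sampling without replacement [14], for each $j\ge i$ the density of $Q$ in $V_j$ differs from $x$ by more than $\beta/4$ with probability at most $2e^{-b\beta^2/8}$. This is at most $2\eta$, since $b\ge n/(2\ell)$ and $n\ge r^3\ge32r\ell^2$. Assume that no such deviation occurs.

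- If $x\ge\alpha_i+\beta/2$, then the density of $Q$ in $V_i$ is at least $\alpha_i(1+\beta/2)$. So $Q$ contains a clause of $V_i$, except with probability $\exp(-(1+\beta/2)^r)\le\eta$.
- If $x<\alpha_i+\beta/2$, then for each $j>i$ the density of $Q$ in $V_j$ is at most $\alpha_j(1-\beta/2)$. So $Q$ contains a clause of $V_j$ with probability at most $2(1-\beta/2)^r\le2\eta$.

In either case the ideal answer is wrong with probability at most $4\ell\eta$ in total. Hence all ideal answers are correct, and the real and ideal executions coincide, except with probability $12\ell T^{-3}<1/2$.

Suppose that they coincide and that $X$ is a maximal independent set. Then for every $v\notin X$, the set $X\cup\{v\}$ contains a clause from the first $\ell-1$ blocks, and this clause contains $v$. Thus $V_\ell\subseteq X$, which is impossible because $V_\ell$ is dependent. So every deterministic algorithm succeeds with probability less than $1/2$ on this distribution. Averaging over the coins of a randomized algorithm gives the theorem. ■

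## 5. FINDING LOCAL MINIMA OF FUNCTIONS WITH SMALL-DEPTH CIRCUITS

### 5.1. Upper Bound

THEOREM 5.1. *There is a randomized algorithm that, given $d$, $s$, a point $w$ with $f(w)=1$, and a membership oracle for a monotone function $f$ that has a circuit of depth $d$ and size $s$, outputs a local minimum $u\le w$. It asks $O(n\log^6n)$ expected queries in $(\log ns)^{O(d)}$ expected rounds. The circuit may use negated variables, and the implied constants are absolute.*

Each level of a nested subdivision will simplify one layer of the circuit. The circuit appears only in the analysis.

*Proof.* Put $r=\lceil\log(n^3s)\rceil$ and $\gamma=1/(10^4r^3\log^2n)$. Take a nested subdivision with $d$ levels, each with parameter $\gamma$. Its last level has $K=(\log ns)^{O(d)}$ windows. By Proposition 4.1, it suffices to assume $K\le n$ and to show that, with probability $1-O(1/n)$, the systems of all these windows have width at most $r+1$.

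For each $v\in V$, substitute constants and literals into the circuit of $f$ to get a circuit $\Gamma_v$ that accepts $X\subseteq V$ exactly when $X\cup\{v\}$ is independent. These circuits have at most $ns$ gates in total. The *height* of a gate is the depth of the subcircuit below it, and inputs have height 0.

Let $W$ be a window of level $i$, and let $I$ be the set of all elements accepted before it. Call $W$ *good* if the following holds for every gate of height at most $i$ in these circuits. There are a DNF and a CNF of width at most $r$ that give the value of the gate at $I\cup X$, for every independent set $X$ in the system of $W$. The window $V$ of level 0 is good, and so is every empty window.

Suppose that a window $W$ of level $i$ is good. On the independent sets of its system, an OR gate of height $i+1$ equals a DNF of width at most $r$. The same is true of the negation of an AND gate of height $i+1$. Apply Theorem 3.1, with $k=r$, to the system of $W$ and to each of these formulae. The formulae for lower gates are simply restricted. It follows that each inner window in the subdivision of $W$ is good, except with probability $ns\cdot2^{1-r}\le2n^{-2}$. There are at most $2n$ windows, and with probability $1-O(1/n)$ all outer ones are empty. So with probability $1-O(1/n)$ every window of level $d$ is good.

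Let $B$ be an obstruction in the system of such a window, and take $v\in B$. The set $X=B\setminus\{v\}$ is independent, and $\Gamma_v$ rejects $I\cup X$. The negation of the CNF for the output gate of $\Gamma_v$ has a term $(P,N)$ satisfied by $X$. The independent set $P\subseteq X$ satisfies the same term, so $P\cup\{v\}$ is dependent in the system of the window. By the minimality of $B$ we have $P=X$. Hence $|B|\le r+1$. ■

### 5.2. Lower Bounds for Larger Depth and for Non-Monotone Functions

The exponent in Theorem 5.1 must grow linearly with $d$. Karp, Upfal, and Wigderson [16] proved that a randomized algorithm with polynomially many queries needs $\Omega((n/\log n)^{1/3})$ rounds to find a basis of a partition matroid. The corresponding function $f$ is an AND of threshold functions on disjoint sets of variables. For constant $d\ge3$, threshold functions have circuits of depth $d-1$ and size $2^{O(n^{1/(d-2)}\log n)}$ [19]. So for depth $d$ and a suitable $s=2^{\Theta(n^{1/(d-2)}\log n)}$, at least $(\log ns)^{(d-2)/3-o(1)}$ rounds are necessary.

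Monotonicity is needed as well. Following [6], a *path function* equals 1 exactly on a path that descends the lattice from $1^n$. It has a decision tree of size $O(n^2)$, and its only local minimum is the end of the path.

PROPOSITION 5.1. *Fix an integer $a\ge1$. An algorithm that asks at most $n^a$ queries and, starting from $1^n$, finds with probability at least $1/2$ the local minimum of every path function needs $\Omega(n)$ rounds.*

*Proof.* Fix the coins of the algorithm, choose a uniformly random path with $h=\lfloor n/2\rfloor$ steps, and put $c=a+1$. Let the algorithm query its output in one additional round, and suppose that it then has fewer than $h/c$ rounds.

In the ideal execution, answer round $i$ according to the first $ic$ steps of the path. The queries of that round depend only on the first $z=(i-1)c$ steps. Given these steps, a query with $j$ zeros, where $ic<j\le h$, lies on the path with probability at most $1/\binom{n-z}{j-z}\le1/\binom hc=O(n^{-c})$.

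So with probability $1-O(1/n)$ all ideal answers are correct. The ideal answer at the end of the path is always 0. In this case, therefore, that point is never queried, and the algorithm fails. ■

## APPENDIX A

### The Computation between Rounds

THEOREM A.1. *The algorithms of Theorems 4.1 and 5.1 can be implemented, with the same bounds on queries and rounds, on a PRAM with $n^{O(1)}$ processors that spends $(\log n)^{O(1)}$ time per round apart from the oracle calls.*

Consequently, a local minimum of a monotone function can be found in RNC whenever the function can be evaluated in NC and has circuits of constant depth and quasi-polynomial size. These circuits need not be known. This covers listed clauses, and also implicit systems whose obstructions are too many to list, such as the subgraphs of a directed graph with no cycle of length at most $\log^2n$.

*Proof.* The subdivision is drawn by letting each element choose its window at each level and then sorting. Rounding all probabilities to $O(\log n)$ bits changes the distribution of an attempt by $O(1/n)$. The only step of Fig. 1 that is not immediately parallel is the computation of $G$ from the list.

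For each $v\in W$ in parallel, start with $U=\{v\}$ and repeat the following. Compute sequentially the greedy set $A$ of $U$. Look for a listed obstruction $B$ with $B\not\subseteq U$ and $\emptyset\ne B\cap U\subseteq A$. If there is one, add the lexicographically first one to $U$. Otherwise stop, and put $v$ in $G$ exactly when $v\in A$. Give up after $k$ additions. This takes polylogarithmic time, and the final test of Fig. 1 still rejects any wrong $G$. It remains to analyze the iteration in which the list is complete.

*Claim.* If the search stops without giving up, then $A=G^*\cap U$, where $G^*$ is the greedy set of $W$.

*Proof.* Let $u$ be the first element of $U$ on which the two sets differ. If $u\notin A$, then $u$ is dependent together with the earlier elements of $A$. These belong to $G^*$, so $u\notin G^*$, a contradiction. If $u\in A\setminus G^*$, then some obstruction $B$ consists of $u$ and earlier elements of $G^*$. Thus $\emptyset\ne B\cap U\subseteq A$. Also $B\not\subseteq U$, since $A$ is independent. So the search would not have stopped. ■

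We now bound the probability of giving up, in the setting of Lemma 4.3. Fix a history that satisfies (1). Regard the order of $W$ as induced by an independent uniform order of $V$, and fix that order too. Condition on $v\in W$ and on the first $i<k$ obstructions added. This determines $U$ and $A$, with $|U|<k^2$. The condition says that $U\subseteq W$ and that certain other sets are not contained in $W$. It is therefore a decreasing event for $W\setminus U$.

If the search continues with $B$, then $B\setminus U$ is independent and its union with $A$ is dependent. By Lemma 4.1, $W\setminus U$ then contains a completion of $\varphi^A$. This is an increasing event, and by (1) and Markov's inequality its unconditional probability is at most $1/2$. Harris's inequality [12] states that, under a product measure, conditioning on a decreasing event cannot make an increasing event more likely.

So the search from $v$ gives up with probability at most $2^{-k}$. This adds at most $n2^{-k}\le n^{-2}$ to the failure probability of each window, and the proof of Proposition 4.1 is otherwise unchanged. ■
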